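# On the cluster sets of Kojima's simplicial method for the nonlinear complementarity problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Kojima's simplicial method generates a sequence whose cluster points solve a complementarity problem. We show that, for subdivisions which refine a cubical grid by repeated halving, every nonempty compact connected set in $R^n$ is affinely equivalent to such a cluster set. The problem can be taken to be the minimization over a polytope of a quartic polynomial which is convex on a ball containing the polytope. For rational data, convergence is undecidable and the limit can be noncomputable. Degree four is the least possible for nonconvergence of the primal sequence.

## Introduction

The complementarity problem (CP) for a continuous map $f$ asks for an $x\ge0$ with $f(x)\ge0$ and $\langle x,f(x)\rangle=0$. The Kuhn–Tucker conditions of a convex program are a basic instance.

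Eaves (1972) and Eaves and Saigal (1972) introduced simplicial methods in which the mesh is refined during the computation. Kojima (1974) combined this device with Lemke's method, so that only the nonlinear variables need to be triangulated. For linearly constrained concave maximization he concluded, in his §14, that the cluster points of the generated sequence form a nonempty, compact and connected set of solutions. In his (17-5) he went further and listed convergence among the features of the method. Convergence follows when the solutions are isolated, but his theorems do not give it in general.

Several irregularities of simplicial paths are known. Todd (1979) showed that the homotopy parameter need not be monotone along the path even for convex minimization. A note in *Mathematical Programming* (doi:10.1007/BF01581651) gave a smooth map whose Eaves–Saigal path turns back infinitely often, although it converges. Todd (1982) gave paths of exponential length, and Goldberg, Papadimitriou and Savani (2013) proved that finding the solution selected by certain homotopy methods is PSPACE-complete.

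Nonconvergence on convex problems is known for other algorithms. Bolte and Pauwels (2022) and Bolte, Combettes and Pauwels (2022) built smooth examples by interpolating infinitely many level sets, and Kong (2026) gave a semialgebraic example for a stochastic mini-batch method. We know of no earlier polynomial example for a simplicial method, and of no determination of its possible cluster sets.

Our purpose is to show that Kojima's description of the cluster set cannot be improved. For each $n$ we construct one family of linearly constrained quartic programs with a scalar parameter $\theta$. The objective is convex on a ball containing the feasible region and all points at which the method evaluates it. As $\theta$ varies, the cluster set takes the shape of every nonempty compact connected subset of $R^n$, up to affine equivalence. The value of $\theta$ does not depend on the subdivision, provided that the subdivision is dyadic in the sense of §2. For rational $\theta$, convergence is undecidable and the limit can be noncomputable.

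The examples are driven by the interpolation error. At $z=\theta$, the linear interpolant of $(z-\theta)^2$ is a variance, and its size reveals binary digits of $\theta$ at the current mesh. Along a flat set of optimal solutions, such errors alone steer the path. We make them run a Turing machine, using three known devices: affine maps selected by congruences (Conway (1972)), a history register which makes the computation reversible (Bennett (1973)), and two registers updated alternately by a clock (Branicky (1995)). The path can return to coarser meshes, so an induction on the steps of the machine is not enough. We enclose the path in a tube which it cannot leave in either direction.

Chap. 1 collects the facts needed about the method. Chap. 2 constructs quartic programs with prescribed interpolation errors. Chap. 3 carries out the simulation and proves the main result, Theorem (8-1). Chap. 4 shows that the primal sequence does converge if the objective is a cubic convex near the feasible region, or is analytic and convex on the whole space.

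## Notations

$R$ and $\mathbb Z$ denote the reals and the integers, and $e$ is a vector of ones. The Euclidean, sum and maximum norms are $\|\cdot\|$, $\|\cdot\|_1$ and $\|\cdot\|_\infty$. We write $a^+=\max\{a,0\}$. A *box* is a product of compact intervals. A sequence $\{q_i\}$ is *slow* if $\|q_{i+1}-q_i\|\to0$. Numbers prefixed by K refer to Kojima (1974).

## Chap. 1. Mathematical background

### §1. The path of the algorithm

(1-1) **Problem:** Minimize $\varphi(z)$ on $Z=\{z\in R^\alpha: z\ge0,\ Bz+c\ge0\}$, where $Z$ is bounded, $c>0$, and $\varphi$ is continuously differentiable on $R^\alpha$.

The associated CP has the variable $x=(z,u)$ and the map
$$f(z,u)=(\nabla\varphi(z)-B^Tu,\ Bz+c).$$
By *the algorithm* we mean Algorithm K(8-3), applied as in K§14 to one player with payoff $-\varphi$. It uses a locally finite simplicial subdivision $\Xi$ of $R^\alpha\times[0,\infty)$. By Condition K(2-3), the projections of the simplices to $R^\alpha$ have bounded diameters, which tend to zero with increasing height. Let $x^p=(z^p,u^p)$ be the generated sequence and $S^*$ its set of cluster points.

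Joining consecutive basic solutions by segments gives the *path*. Each point of the path assigns convex weights to the vertices of one simplex. We regard these weights as the distribution of a random vertex $(\hat z,\hat t)$, and write $\mathbf E$ for the mean. Then $z=\mathbf E\hat z$, and we call $t=\mathbf E\hat t$ the *height*.

(1-2) **Lemma** (Kojima):

(a) The sequence $\{x^p\}$ is infinite and bounded, $t\to\infty$ along the path, and every point of $S^*$ solves the CP.

(b) Wherever $t>0$, we have $z\in Z$, $u\ge0$, $\mathbf E\nabla\varphi(\hat z)\ge B^Tu$, and
$$\langle z,\mathbf E\nabla\varphi(\hat z)-B^Tu\rangle=\langle u,Bz+c\rangle=0 .$$
In particular, $z$ minimizes $\langle\mathbf E\nabla\varphi(\hat z),\cdot\rangle$ on $Z$.

(c) If the $p$-th basic solution has positive height, then for every small $\varepsilon>0$ the point $z^p$ minimizes $\langle g_\varepsilon+(\varepsilon^{\alpha+1},\dots,\varepsilon^{2\alpha}),\cdot\rangle$ on $Z$, where $g_\varepsilon$ is a linear combination of values of $\nabla\varphi$.

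Parts (a) and (b) are contained in K§§7–9 and K§14, and their proofs do not use convexity. Part (c) expresses the lexicographic rule. Multiplying K(8-4) by the column $(1,\varepsilon,\varepsilon^2,\dots)^T$ gives nonnegative multipliers for the stated linear function, supported on constraints active at $z^p$.

From now on we delete the part of the path before its last point of height zero. By continuity, (b) holds on all that remains.

### §2. Dyadic subdivisions

(2-1) **Definition:** $\Xi$ is *dyadic* if for every $(\alpha+1)$-simplex there are an integer $k\ge0$ and a closed cell $C$ of the cubical grid $2^{-k}\mathbb Z^\alpha$ such that all vertices of the simplex lie in $(C\cap2^{-k-1}\mathbb Z^\alpha)\times\{k,k+1\}$.

The standard refining triangulation $J_3$ of Todd (1976) is dyadic when its level $2^{-k}$ is renamed $k$. Other initial mesh sizes are handled by rescaling $z$.

(2-2) **Lemma:** Let $\Xi$ be dyadic. Consider a point of the path with $k\le t\le k+1$, where $k\ge0$ is an integer. Put $\delta=2^{-k}$, $d_1=\operatorname{dist}(z_i/\delta,\frac12\mathbb Z)$ and $d_2=\operatorname{dist}(z_i/\delta,\mathbb Z)$. Then $\|\hat z-z\|_\infty\le\delta$ and
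$$d_1(\tfrac12-d_1)\le\delta^{-2}\operatorname{Var}\hat z_i\le d_2(1-d_2).$$

*Proof.* The vertices of positive weight belong to an $(\alpha+1)$-simplex lying between the heights $k$ and $k+1$. Hence $\hat z_i\in\{a,a+\delta/2,a+\delta\}$ for some $a\in\delta\mathbb Z$. The upper bound follows from $\mathbf E(\hat z_i-a)(\hat z_i-a-\delta)\le0$. For the lower bound, choose $a'\in\frac\delta2\mathbb Z$ with $a'\le z_i\le a'+\delta/2$ and use $\mathbf E(\hat z_i-a')(\hat z_i-a'-\delta/2)\ge0$. Q.E.D.

(2-3) **Definition:** A *$\delta$-reading* of a real number $a$ is any number $v$ such that
$$\operatorname{dist}(a/\delta,\tfrac12\mathbb Z)\le v\le18\operatorname{dist}(a/\delta,\mathbb Z).$$

Readings lie in $[0,9]$. A multiple of $\delta$ has only the reading $0$, whereas every $2^{-k}$-reading of $1/3$ is at least $1/6$.

## Chap. 2. Quartic programs with prescribed interpolation errors

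In this chapter we define a controller, which exerts forces depending continuously on readings. We then construct a quartic program whose path stays in approximate equilibrium under these forces.

### §3. Controllers and their programs

(3-1) **Definition:** A *controller* consists of

(i) a box $W$ with rational corners and nonempty interior;

(ii) rational affine functions $\ell_1,\dots,\ell_r$ of $(w,\theta)$, called *probes*;

(iii) an *energy*
$$V(v;w)=\langle a(v),w\rangle+\sum_j\gamma_j(v)|\psi_j(w)|\qquad(v\in[0,9]^r),$$
where the sum is finite, the $\psi_j$ are rational affine functions, $a$ and $\gamma_j$ are continuous, and $\gamma_j\ge0$.

For given $\theta$, a point $w\in W$ is a *$\delta$-rest point* if there are $\delta$-readings $v_i$ of $\ell_i(w,\theta)$ with the following property. With $v$ held fixed, the one-sided derivative of $V(v;\cdot)$ at $w$ is at least $-1/4$ in every positive or negative unit coordinate direction which is feasible for $W$.

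Fix a controller. Within this chapter, translate $W$ so that its lower corner is $0$. Choose $\eta>0$ so that changing the components of $a$ and $\gamma$ by at most $4\eta$ changes each of the above derivatives by at most $1/4$.

Linear combinations of functions $\lambda^+$, with $\lambda$ affine, are dense in the continuous functions on a cube (Leshno, Lin, Pinkus and Schocken (1993)). Hence there are rational affine functions $\lambda_1,\dots,\lambda_{r'}$ and rational vectors $a^i,\gamma^i$ such that, on $[0,9]^r$,
$$\Big\|\sum_ia^i\lambda_i^+-a\Big\|_\infty\le\eta,\qquad\Big\|\sum_i\gamma^i\lambda_i^+-\gamma-2\eta e\Big\|_\infty\le\eta,\qquad|\lambda_i|\le\tfrac18 .\tag{3-2}$$
The last inequality is obtained by rescaling.

For an integer $N>\max_j\max_W|\psi_j|$, define the polytope
$$Y=\{y=(w,\sigma,g):\ w\in W,\ \ 0\le\sigma_j\le N-|\psi_j(w)|,\ \ g\in[0,\tfrac13]^{r'}\}.$$
Introduce the further probes $\ell_0=1/3$ and $\ell_{r+i}=g_i$. Adding an integer to a probe does not change its $2^{-k}$-readings, and no probe depends on $\sigma$. After adding integers and enlarging $N$, we may therefore assume that $1\le\ell_i\le N-1$ on $Y\times[0,1]$ for all $i$.

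Define vectors $\Lambda_0,\dots,\Lambda_{r+r'}$ by the identity
$$\Lambda_0+\sum_{i=1}^{r+r'}v_i\Lambda_i=\Big(\sum_ia^iv_{r+i},\ -\sum_i\gamma^iv_{r+i},\ \big(v_{r+i}-\lambda_i(v_1,\dots,v_r)\big)_{i\le r'}\Big).\tag{3-3}$$
The three blocks correspond to $w$, $\sigma$ and $g$.

Let $M$ be a large integer, to be fixed in §4. The *program of the controller* has the variable $z=(My,\zeta)$ and the feasible region $Z=MY\times[0,N]^{1+r+r'}$. Its objective is
$$\varphi_\theta=\sum_{i=0}^{r+r'}\rho_i^2P_i(y),\qquad\rho_i=\zeta_i-\ell_i(y,\theta),\qquad P_i(y)=D+\langle\Lambda_i,y\rangle+\frac{\|y\|^2}M .\tag{3-4}$$
All constraints other than $z\ge0$ are strict at the origin, so $Z$ has the form required in (1-1).

It remains to choose $D$. Take an integer $N'$ such that $\|z\|<N'$ at every point within maximum-norm distance $1$ of $Z$. With a dyadic subdivision, the algorithm evaluates the gradient only at such points. Let $\mathcal B=\{z:\|z\|<N'+1\}$, and choose an integer $D$ so that $P_i\ge1+M\|\nabla P_i\|^2$ on $\mathcal B$ for all $i$. Here the gradient is taken with respect to $y$.

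(3-5) **Lemma:** $\varphi_\theta$ is convex on $\mathcal B$.

*Proof.* Along a line on which $\rho_i$ and $y$ have velocities $\dot\rho$ and $\dot y$, the second derivative of the $i$-th term is
$$2P_i\dot\rho^2+4\rho_i\dot\rho\,\langle\nabla P_i,\dot y\rangle+2\rho_i^2\|\dot y\|^2/M .$$
This is nonnegative because $\|\nabla P_i\|^2\le P_i/M$. Q.E.D.

### §4. The path of the program

(4-1) **Theorem:** If $M$ is sufficiently large, the following statements hold for every $\theta\in[0,1]$ and every dyadic $\Xi$.

(a) At each point of the path, $w$ is a $2^{-k}$-rest point for every integer $k\ge0$ with $k\le t\le k+1$.

(b) There is an affine map $J_0$, depending on $\theta$ and $\Xi$, such that $x-J_0\big(w,(|\psi_j(w)|)_j\big)\to0$ along the path.

*Proof.* Put $\delta=2^{-k}$. The constants in $O(\cdot)$ below are independent of $M$, $D$, $k$, $\theta$ and $\Xi$. A hat denotes a value at the random vertex. By Lemma (2-2), $\|\hat y-y\|_\infty\le\delta/M$ and $\hat\rho_i-\rho_i=O(\delta)$. Also $\mathbf E\hat\rho_i=\rho_i$.

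*The variables $\zeta$.* Half the $\zeta_i$-component of $\mathbf E\nabla\varphi_\theta(\hat z)$ equals
$$\rho_i\,\mathbf E\hat P_i+\mathbf E(\hat\rho_i-\rho_i)(\hat P_i-P_i)=\rho_i\,\mathbf E\hat P_i+O(\delta^2/M),$$
and $\mathbf E\hat P_i\ge1$. If $\zeta_i=0$, then $\rho_i\le-1$ and this component is negative. If $\zeta_i=N$, it is positive. Both cases contradict Lemma (1-2)(b). Hence $\zeta_i$ is interior, the component vanishes, and $\rho_i=O(\delta^2/M)$.

It follows that $\hat\rho_i=\hat\zeta_i-\zeta_i+O(\delta/M)$, and so
$$\mu_i:=\mathbf E\hat\rho_i^2=\operatorname{Var}\hat\zeta_i+O(\delta^2/M).$$
Since $\zeta_i/\delta=\ell_i/\delta+O(1/M)$, Lemma (2-2) gives, up to errors $O(1/M)$,
$$\tfrac1{18}\le\frac{\mu_0}{\delta^2}\le\tfrac29,\qquad\tfrac14\operatorname{dist}(\ell_i/\delta,\tfrac12\mathbb Z)\le\frac{\mu_i}{\delta^2}\le\operatorname{dist}(\ell_i/\delta,\mathbb Z).$$
Therefore $\mu_i/\mu_0=v_i+O(1/M)$ for $i\ge1$, where $v_i$ is some $\delta$-reading of $\ell_i$.

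*The variables $y$.* We have
$$\nabla_y\varphi_\theta=\sum_i\rho_i^2\nabla P_i-\sum_i\frac{\partial\varphi_\theta}{\partial\zeta_i}\nabla_y\ell_i .$$
The second sum has mean zero, because the vectors $\nabla_y\ell_i$ are constant. The first has mean $\sum_i\mu_i\Lambda_i+O(\delta^2/M)$. Dividing by $\mu_0$, we see that $y$ minimizes on $Y$ a linear function whose coefficient vector is (3-3) up to $O(1/M)$.

In particular, $g_i$ has the coefficient $v_{r+i}-\lambda_i+O(1/M)$. If $g_i=1/3$, this is at least $1/6-1/8-O(1/M)>0$, which is impossible. If $0<g_i<1/3$, the coefficient vanishes. If $g_i=0$, then $v_{r+i}=0$ and the coefficient is nonnegative. Since $v_{r+i}\ge0$, both possible cases give
$$v_{r+i}=\lambda_i^++O(1/M).\tag{4-2}$$

Let $a^*$ and $-\gamma^*$ be the coefficients of $w$ and $\sigma$. By (3-2) and (4-2), for large $M$ we have
$$\|a^*-a(v)\|_\infty<4\eta,\qquad\gamma_j(v)<\gamma_j^*<\gamma_j(v)+4\eta .$$
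Thus $\sigma_j=N-|\psi_j(w)|$, and $w$ minimizes $\langle a^*,\cdot\rangle+\sum_j\gamma_j^*|\psi_j(\cdot)|$ on $W$. The choice of $\eta$ proves (a).

*The limit.* By (4-2), $v_{r+i}<1/6$ for large $M$. A point of $2^{-k_0}(\mathbb Z+\frac13)$ has all its $2^{-k}$-readings at least $1/6$ when $k\ge k_0$. Hence $g_i$ avoids this set whenever $t\ge k_0$. By continuity, $g_i$ is eventually confined to an interval of length $2^{-k_0}$. As $k_0$ is arbitrary, $g_i$ converges.

We have also shown that $\zeta_i-\ell_i\to0$ and $\mathbf E\nabla\varphi_\theta(\hat z)\to0$. Lemma (1-2)(b) gives $\langle u,c\rangle=-\langle z,\mathbf E\nabla\varphi_\theta(\hat z)\rangle$, so $u\to0$. Together with the formula for $\sigma$, this proves (b). Q.E.D.

## Chap. 3. Simulation of a Turing machine

In §5 we encode by linear maps a machine which draws a given set. In §6 we build its controller, in §7 we confine the path, and in §8 we determine $S^*$.

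### §5. Plotters

A *plotter* is a deterministic one-tape Turing machine which starts on a blank tape and never halts. Some of its states are *input states*. A step from an input state consumes an external bit, may depend on that bit, and leads to a state which is not an input state.

The plotter also moves a pen $\pi\in R^n$ with a step length $h$. Initially $\pi=0$ and $h=1$. Each transition either leaves both unchanged, halves $h$, or adds $\pm h$ to one coordinate of $\pi$.

(5-1) **Lemma:** For each $n$ there is a plotter with the following property. For every slow sequence $\{q_i\}$ in $[0,1]^n$ there is an input on which $h\to0$, the pen stays in $[0,1]^n$, and the pen positions have the same cluster points as $\{q_i\}$. If $\{q_i\}$ is a computable rational sequence, the input can be chosen so that only finitely many bits are consumed. These bits, and the steps which consume them, can be computed from a program for $\{q_i\}$.

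*Proof.* In stage $i=1,2,\dots$, halve $h$ and move the pen monotonically, one coordinate at a time, to $2^{-i}\lfloor2^iq_i\rfloor$. The greatest distance of the pen from $q_i$ during stage $i$ tends to zero, so the cluster points agree.

The first input bit selects one of two regimes. In the first, the plotter decodes pen commands from the input one after another. In the second, it reads a self-delimiting program for $\{q_i\}$ and then generates the commands itself. Q.E.D.

Fix this plotter and an input supplied by the lemma. An *instruction* $\iota$ consists of a state, the scanned symbol, the symbol to its left and, for an input state, the input bit. Choose an odd $b\ge3$ exceeding the numbers of states, symbols and instructions. Number each of these three sets by digits in base $b$, giving the digit $0$ to the blank and to the initial state. Choose an even integer $T$ with $2^T\ge144b$.

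Before step $j=0,1,\dots$ we record four integers:

- $I_1$ is the state;
- $I_2$ is the tape to the left of the head;
- $I_3$ is the tape from the head to the right;
- $I_4$ is the list of instructions executed so far.

The last three are written in base $b$, with the nearest symbol or the latest instruction as the lowest digit. All four are smaller than $b^{j+1}$.

Suppose that $\iota$ scans $a$, has $a''$ to the left of the head, and writes $a'$. For a move to the right or to the left, respectively, it replaces $(I_2,I_3)$ by
$$\big(bI_2+a',\ (I_3-a)/b\big)\qquad\text{or}\qquad\big((I_2-a'')/b,\ b(I_3-a+a')+a''\big).$$
It adds a constant to $I_1$ and replaces $I_4$ by $bI_4+\iota$. Put $m=n+6$ and
$$s_j=\big(2^{-Tj}(1,I_1,I_2,I_3,I_4),\ h,\ \pi\big)\in[0,b]^m\cap2^{-Tj}\mathbb Z^m .\tag{5-2}$$
If $\iota$ is executed at step $j$, then $s_{j+1}=A_\iota s_j$, where $A_\iota$ is an invertible rational matrix depending only on $\iota$. Each $A_\iota$ fixes all vectors of the form $(0,\pi)$. The first six coordinates of $s_j$ tend to zero, and $\{s_j\}$ is slow.

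### §6. The controller of the plotter

Let $L\ge1$ bound the maximum-norm operator norms of all $A_\iota^{\pm1}$, and put
$$\kappa=\frac1{600bL},\qquad\Gamma=2mL,\qquad G=4\Gamma+4 .$$
Let $\chi(v)=\max\{-1,\min\{1,4v-3\}\}$. It equals $-1$ for $v\le1/2$ and $1$ for $v\ge1$. Let $\operatorname{bit}(v)=(1+\chi(4bv))/2$. It equals $0$ for $v\le1/(8b)$ and $1$ for $v\ge1/(4b)$.

The *tests* of a vector $S\in R^m$ are the linear forms
$$\tau_{\nu,a}(S)=(S_{1+\nu}-aS_1)/b\qquad(\nu=1,\dots,4;\ a=0,\dots,b-1).$$

(6-1) **Lemma:** Let $\delta=2^{-k}$ with $k\ge Tj$, and let $\|S-s_j\|_\infty\le\kappa\delta$. For every $\delta$-reading $v$ of $\tau_{\nu,a}(S)$, the value $\operatorname{bit}(v)$ is $0$ if $I_\nu\equiv a\pmod b$ before step $j$, and is $1$ otherwise.

*Proof.* The number $\tau_{\nu,a}(S)/\delta$ is within $\kappa$ of $2^{k-Tj}(I_\nu-a)/b$. In the first case the latter is an integer, so $v\le18\kappa\le1/(8b)$. In the second case its distance from $\frac12\mathbb Z$ is at least $1/(2b)$, since $b$ is odd. Then $v\ge1/(2b)-\kappa\ge1/(4b)$. Q.E.D.

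We call the integers $k$ with $iT\le k<(i+1)T$ *block $i$*. For a sequence $d=(d_0,d_1,\dots)$ of zeros and ones, put
$$\Theta(d)=\frac13\sum_{i\ge0}d_i\big(2^{-iT}-2^{-(i+1)T}\big)\in[0,\tfrac13].$$
This number is rational if $d$ is eventually periodic.

(6-2) **Lemma:** Let $k$ be in block $i$, and suppose that $k=iT$ or $d_i=d_{i+1}$. Then $\operatorname{bit}(v)=d_i$ for every $2^{-k}$-reading $v$ of $\Theta(d)$.

*Proof.* Since $3$ divides $2^T-1$, the terms of $\Theta(d)$ with index less than $i$ are multiples of $2^{-iT}$. The sum of the other terms differs from $d_i2^{-iT}/3$ by at most $2^{-(i+1)T}$, and by at most $2^{-(i+2)T}$ if $d_i=d_{i+1}$. Thus, modulo $1$, the number $2^k\Theta(d)$ is within $2^{-T}$ of $d_i2^{k-iT}/3$. If $d_i=0$, then $v\le18\cdot2^{-T}\le1/(8b)$. If $d_i=1$, then $v\ge1/6-2^{-T}\ge1/(4b)$. Q.E.D.

**Variables and modes.** The controller has two *registers* $X^0,X^1\in R^m$ and an *offset* $\omega$:
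$$w=(X^0,X^1,\omega)\in W=[-1,b+1]^{2m}\times[0,\tfrac14].$$
It is to pass through *modes* $i=0,1,2,\dots$. Mode $i$ has a *target* $\bar w_i\in W$, whose offset is zero.

In mode $0$, both registers have the target $s_0$. In mode $i\ge1$, put $j=\lfloor i/2\rfloor$. The register $X^{j\bmod2}$ is the *source* $S$, with target $s_j$. The other register is the *follower* $F$, with target $s_{j-1}$ if $i$ is even and $s_{j+1}$ if $i$ is odd. Modes $2j$ and $2j+1$ assign the same target to $X^{j\bmod2}$, and $\bar w_{2j+1}=\bar w_{2j+2}$. Hence:

(6-3) The source register of mode $i\ge1$ has the same target in modes $i-1$, $i$ and $i+1$.

**Clocks and input.** Define three sequences $d^1,d^2,d^3$ by letting $(d_0^1,d_0^2,d_0^3)=(0,0,1)$ and, for $i\ge1$,
$$(d_i^1,d_i^2,d_i^3)=(0,0,0),\ (0,1,0),\ (1,1,0),\ (1,0,0)\qquad\text{for }i\equiv1,2,3,0\pmod4 .$$
Consecutive triples differ in exactly one place. The rational numbers $\Theta(d^1),\Theta(d^2),\Theta(d^3)$ are the *clocks*.

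Whenever step $j$ consumes a bit, let $d_{2j},d_{2j+1},d_{2j+2}$ equal that bit. These prescriptions do not overlap, since no two consecutive steps consume bits. Let all other $d_i$ be zero, and put
$$\theta=\Theta(d).\tag{6-4}$$

**Probes and energy.** The probes are the coordinates of $w$, the tests of both registers, the clocks, and $\theta$. All of these except the coordinates of $w$ are called *switches*. For each assignment $\beta$ of zeros and ones to the switches we define an energy $V_\beta$.

If $\beta$ assigns $1$ to the third clock, let
$$V_\beta=G\chi(16v_\omega)\,\omega+\|X^0-s_0-\omega e\|_1+\|X^1-s_0-\omega e\|_1 .$$
Otherwise the values of the first two clocks determine a residue $i$ modulo $4$, and hence which register is $S$ and which is $F$. Let
$$V_\beta=G\chi(16v_\omega)\,\omega+G\sum_{\nu=1}^m\chi(v_{S_\nu}/\kappa)\,S_\nu+\|F-AS-\omega e\|_1 .\tag{6-5}$$
Here $v_\omega$ and $v_{S_\nu}$ are the components of $v$ belonging to the indicated probes.

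To define $A$, interpret the values of $\beta$ on the tests of $S$ as residues of $I_1,\dots,I_4$, following Lemma (6-1).

- If $i$ is even, let $A=A_\iota^{-1}$, where $\iota$ is the residue of $I_4$.
- If $i$ is odd, let $A=A_\iota$, where $\iota$ is determined by the residues of $I_1,I_2,I_3$ and, for an input state, by the value of $\beta$ on $\theta$.
- If the values do not describe an instruction, let $A$ be the identity.

Finally put $V=\sum_\beta\operatorname{wt}_\beta(v)V_\beta$. The weight $\operatorname{wt}_\beta(v)$ is a product over the switches $\ell$, with the factor $\operatorname{bit}(v_\ell)$ where $\beta$ is $1$ and $1-\operatorname{bit}(v_\ell)$ where $\beta$ is $0$. The weights are continuous, nonnegative, and sum to one. We have thus defined a controller. It depends only on the plotter, and the input enters only through the value of $\theta$.

### §7. Confinement of the path

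The middle term of (6-5) holds the source just above a grid point. The last term places the follower just above its own target, where it can be held in turn. The next lemma makes this precise.

Let $Q_i$ be the smallest box containing $\bar w_i$ and $\bar w_{i+1}$. For a box $Q$ and an interval $I$, we abbreviate $Q+I^{2m+1}$ to $Q+I$.

(7-1) **Lemma:** Let $k$ be in block $i$, let $\delta=2^{-k}$, and let $w$ be a $\delta$-rest point. Assume one of the following:

(i) $w\in Q_i+[0,\delta/4]$;

(ii) $k=iT>0$ and $w\in Q_{i-1}+[0,\delta/4]$;

(iii) $k=0$.

Then $w\in Q_i+(0,\delta/8)$. If $k=iT$, then $w\in\{\bar w_i\}+(0,\delta/8)$.

*Proof.* Fix readings which show that $w$ is a rest point. By Lemma (6-2), every assignment of positive weight has the clock triple of mode $i$ or of mode $i+1$. The *weight* of either mode is the total weight of the assignments with its triple, and the mode is *active* if its weight is positive. If $k=iT$, only mode $i$ is active. In each $V_\beta$, the norm terms together are $\Gamma$-Lipschitz in every single coordinate.

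*The offset.* In all three cases $0\le\omega\le\delta/4$, so $\omega/\delta\le v_\omega\le18\omega/\delta$. If $\omega\ge\delta/16$, then $\chi(16v_\omega)=1$, and decreasing $\omega$ gives a derivative of at most $-G+\Gamma$. If $\omega\le\delta/576$, then $\chi(16v_\omega)=-1$, and increasing $\omega$ gives the same bound. Neither is possible at a rest point. Hence
$$\delta/576<\omega<\delta/16 .\tag{7-2}$$

*The sources.* Let $i'\ge1$ be an active mode, $S$ its source, and $j=\lfloor i'/2\rfloor$. We are then in case (i) or (ii), and (6-3) gives $S\in s_j+[0,\delta/4]^m$. Since $j\le i$, we have $k\ge Tj$ and $s_j\in\delta\mathbb Z^m$. Therefore
$$\chi(v_{S_\nu}/\kappa)=\begin{cases}-1&\text{if }S_\nu=(s_j)_\nu,\\ \phantom{-}1&\text{if }S_\nu\ge(s_j)_\nu+\kappa\delta .\end{cases}\tag{7-3}$$

Suppose that mode $i'$ has weight at least $1/4$. In either case of (7-3), moving $S_\nu$ in the direction opposite to the sign of $\chi$ gives $V$ a derivative of at most $-G/4+\Gamma=-1$. Indeed, if the other mode has the same source, its middle term has the same sign. So neither case occurs, and $\|S-s_j\|_\infty<\kappa\delta$.

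By Lemma (6-1), the tests of $S$ now give the correct residues. If $i'=2j+1$, then $i$ is $2j$ or $2j+1$. In that case Lemma (6-2) shows that the switch $\theta$ gives the correct bit whenever step $j$ consumes one. Consequently, in every assignment of positive weight belonging to mode $i'$, the vector $As_j$ is the target of the follower. As $L\kappa\le1/600$, (7-2) yields
$$AS+\omega e\in As_j+(0,\delta/8)^m .\tag{7-4}$$

*The registers.* Suppose that some register coordinate violates the conclusion. There are two possibilities. Either it is at most the corresponding coordinate of every active target, and we move it upward. Or it exceeds each of these by at least $\delta/8$, and we move it downward. The direction is feasible for $W$.

For an assignment $\beta$ of positive weight, the derivative of $V_\beta$ in this direction is

- at most $-G+\Gamma\le-1$ if the register is the source, by (7-3);
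- equal to $-1$ if the mode is $0$, by (7-2);
- equal to $-1$ if the register is the follower and the mode has weight at least $1/4$, by (7-4);
- at most $1$ if the register is the follower and the mode has weight less than $1/4$.

At most one active mode has weight less than $1/4$. The derivative of $V$ is therefore at most $-3/4+1/4=-1/2$, a contradiction. Q.E.D.

For $k$ in block $i$, put $U_k=Q_i+[0,2^{-k}/4]$. Apply the algorithm, with any dyadic $\Xi$, to the program of our controller with $\theta$ given by (6-4).

(7-5) **Lemma:** At every point of the path, $w\in U_k$ for every integer $k\ge0$ with $k\le t\le k+1$.

*Proof.* We use Theorem (4-1)(a) throughout. We first show that, at a point of integer height $k\ge1$, the conditions $w\in U_{k-1}$ and $w\in U_k$ are equivalent.

Suppose that $k-1$ and $k$ are in the same block. Then $U_k\subset U_{k-1}$, and Lemma (7-1) for $k-1$ gives the converse implication.

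Suppose that $k=iT$. If $w\in U_{k-1}$, then Lemma (7-1) for $k-1$ gives hypothesis (ii) for $k$. If $w\in U_k$, hypothesis (i) holds. In both cases $w\in\{\bar w_i\}+(0,2^{-k}/8)$, and this set is contained in $U_{k-1}\cap U_k$.

Now parametrize the path by $[0,\infty)$, and consider the parameters at which $(w,t)$ belongs to $\bigcup_kU_k\times[k,k+1]$. They form a closed set, which contains $0$ by case (iii) of Lemma (7-1). At such a parameter, the equivalence just proved and Lemma (7-1) place $w$ in the interior of $U_k$ for every $k$ with $k\le t\le k+1$. Hence the set is also open, and so it is all of $[0,\infty)$. Q.E.D.

### §8. The cluster set

(8-1) **Theorem:** For each $n$ there are a rational polytope $Z\subset R^\alpha$ as in (1-1), a polynomial $\varphi_\theta(z)$ with rational coefficients in $(z,\theta)$ and of degree four in $z$, and a rational affine map $\Pi:R^\alpha\to R^n$, with the following properties.

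(a) For every $\theta\in[0,1]$, $\varphi_\theta$ is convex on an open ball containing all points within maximum-norm distance $1$ of $Z$.

(b) For every nonempty compact connected $K\subset[0,1]^n$ there is a $\theta\in[0,1]$ such that, for every dyadic $\Xi$, the map $(z,u)\mapsto\Pi z$ is a bijection from $S^*$ onto $K$ with an affine inverse.

(c) If $K$ is the cluster set of a computable slow sequence of rational points of $[0,1]^n$, then $\theta$ can be taken rational, and can be computed from a program for the sequence.

*Proof.* Take the program of the controller of §6. Let $\Pi z$ be the last $n$ coordinates of the register $X^0$. Part (a) is Lemma (3-5).

Since $K$ is connected, any two of its points are joined by a finite chain in $K$ with steps shorter than $1/i$. For $i=1,2,\dots$ in turn, follow such chains through a finite $1/i$-net of $K$. This gives a slow sequence with cluster set $K$. Choose its input by Lemma (5-1), and $\theta$ by (6-4).

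The height is continuous and tends to infinity, so the path passes through every block and eventually leaves each one for good. The sequence $\{s_j\}$ is slow, and its cluster set is $\{(0,\pi):\pi\in K\}$. By Lemma (7-5), the cluster set of $w$ along the path is therefore
$$\{w(\pi):\pi\in K\},\qquad w(\pi)=\big((0,\pi),(0,\pi),0\big).$$

At $w(\pi)$, the components of $F-AS-\omega e$ vanish for every matrix $A$ used in (6-5). The components of $X^0-s_0-\omega e$ and $X^1-s_0-\omega e$ are constants or coordinates of $\pi\ge0$. Thus each $|\psi_j(w(\pi))|$ is affine in $\pi$ on $[0,1]^n$. By Theorem (4-1)(b), the cluster set of $x$ along the path is $J(K)$ for an affine map $J$, and $\Pi$ recovers $\pi$ from $J(\pi)$.

Finally, $u^p\to0$, and $z^p,z^{p+1}$ lie in the projection of one simplex. Hence $\{x^p\}$ is slow and has the same cluster set as the path. This proves (b).

In case (c), use the given sequence in Lemma (5-1). The sequence $d$ in (6-4) then has finitely many nonzero terms, and they can be computed from the program. Q.E.D.

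(8-2) **Corollary:** Take the family of Theorem (8-1) with $n=1$, and any dyadic $\Xi$.

(a) No algorithm decides, for given rational $\theta\in[0,1]$, whether $\{x^p\}$ converges.

(b) For some rational $\theta$, the sequence $\{x^p\}$ converges to a noncomputable point $x^*$.

(c) For that $\theta$, suppose that the vertex replacement rule of $\Xi$ is computable, as it is for $J_3$. Then there is no computable function $p(i)$ such that $\|x^p-x^*\|\le1/i$ for all $p\ge p(i)$.

*Proof.* (a) Fix a computable slow rational sequence which oscillates between $0$ and $1$. Given a Turing machine, modify the sequence so that it stays constant from the step at which the machine halts, if it does. Compute $\theta$ by Theorem (8-1)(c). The bounded sequence $\{x^p\}$ converges exactly when $K$ is one point, that is, exactly when the machine halts.

(b) Specker (1949) constructed a computable increasing rational sequence in $[0,1]$ with a noncomputable limit. This sequence is slow. For the corresponding $\theta$, the set $S^*$ is a single point $x^*=(z^*,u^*)$, and $\Pi z^*$ is that limit.

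(c) The data are rational, so $\{x^p\}$ is a computable rational sequence. A computable function $p(i)$ would make $x^*$ computable. Q.E.D.

## Chap. 4. Concluding discussion

### §9. On the degree and the domain of convexity

The degree in Theorem (8-1) cannot be lowered, and the polynomial cannot be convex on the whole space.

(9-1) **Theorem:** In Problem (1-1), suppose that either

(i) $\varphi$ is a polynomial of degree at most three which is convex on an open convex set containing $Z$, or

(ii) $\varphi$ is real analytic and convex on $R^\alpha$.

Then, for every $\Xi$ satisfying Condition K(2-3), the sequence $\{z^p\}$ converges to the lexicographically smallest optimal solution $z^*$.

*Proof.* Let $\bar z$ be a cluster point of $\{z^p\}$. It is optimal by Lemma (1-2)(a). Suppose that $\Delta=z^*-\bar z\ne0$. The first nonzero component of $\Delta$ is negative, and $\varphi$ is constant on the segment from $\bar z$ to $z^*$. We claim that $\langle\nabla\varphi(z),\Delta\rangle=0$ for all $z\in R^\alpha$.

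In case (i), the function $\langle\Delta,\nabla^2\varphi(z)\Delta\rangle$ is affine, nonnegative near $\bar z$, and zero at $\bar z$. It therefore vanishes identically. Positive semidefiniteness gives $\nabla^2\varphi(z)\Delta=0$ near $\bar z$, and hence everywhere. So $\langle\nabla\varphi,\Delta\rangle$ is constant, and its value at $\bar z$ is zero.

In case (ii), $\varphi$ is constant on the whole line $\bar z+R\Delta$. The inequality
$$\varphi(\bar z)\ge\varphi(z)+\langle\nabla\varphi(z),\bar z+s\Delta-z\rangle$$
then holds for all real $s$, which proves the claim.

Take $z^p$ of positive height, so close to $\bar z$ that every constraint active at $z^p$ is active at $\bar z$. Then $\Delta$ is a feasible direction at $z^p$. Lemma (1-2)(c) and the claim give $\sum_i\varepsilon^{\alpha+i}\Delta_i\ge0$ for all small $\varepsilon>0$. This contradicts the sign of the first nonzero component of $\Delta$. Q.E.D.

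Kojima's Condition K(14-1) asks for a continuously differentiable payoff which is concave on the whole space. Our examples satisfy it after a change which the algorithm never sees. In the notation of §3, replace $\varphi_\theta$ by
$$\varphi_\theta(z)+C\big((\|z\|^2-N'^2)^+\big)^3 .$$
The added term is convex and twice continuously differentiable, and it vanishes near every evaluated vertex. Outside $\mathcal B$ its Hessian is at least $6C(\|z\|^2-N'^2)^2$ times the identity, while the Hessian of $\varphi_\theta$ is $O(\|z\|^2)$. For large $C$ the sum is thus convex on $R^\alpha$, and the sequence $\{x^p\}$ is unchanged. Under the hypotheses of K§14, therefore, "nonempty, compact and connected" describes the possible cluster sets completely, up to affine equivalence.

### §10. On the range of the results

The programs constructed here are easy to solve: their optimal set is the polytope $\{z\in Z:\rho=0\}$. The irregular behaviour comes from the way the method selects among optimal solutions. Kojima's theorems on cluster points are unaffected, but the convergence asserted in K(17-5) needs a further hypothesis. Theorem (9-1) supplies two such hypotheses for the primal sequence.

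Theorem (8-1) assumes exact arithmetic and a dyadic subdivision. We have not treated all subdivisions satisfying Condition K(2-3). The dimension $\alpha$ depends only on $n$, but it is large, and the least dimension in which the primal sequence can fail to converge on such a quartic program remains open.

## References

Bennett, C.H. (1973): Logical reversibility of computation, IBM Journal of Research and Development, **17** pp. 525–532.

Bolte, J., C.W. Combettes and E. Pauwels (2022): The iterates of the Frank–Wolfe algorithm may not converge, arXiv:2202.08711.

Bolte, J. and E. Pauwels (2022): Curiosities and counterexamples in smooth convex optimization, Mathematical Programming, **195** pp. 553–603.

Branicky, M.S. (1995): Universal computation and other capabilities of hybrid and continuous dynamical systems, Theoretical Computer Science, **138** pp. 67–100.

Conway, J.H. (1972): Unpredictable iterations, Proceedings of the 1972 Number Theory Conference, University of Colorado, Boulder, pp. 49–52.

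Eaves, B.C. (1972): Homotopies for computation of fixed points, Mathematical Programming, **3** pp. 1–22.

Eaves, B.C. and R. Saigal (1972): Homotopies for computation of fixed points on unbounded regions, Mathematical Programming, **3** pp. 225–237.

Goldberg, P.W., C.H. Papadimitriou and R. Savani (2013): The complexity of the homotopy method, equilibrium selection, and Lemke–Howson solutions, ACM Transactions on Economics and Computation, **1**, No. 2.

Kojima, M. (1974): Computational methods for solving the nonlinear complementarity problem, Keio Engineering Reports, **27** pp. 1–41.

Kong, W. (2026): A mini-batch counterexample to last-iterate convergence in definable optimization, arXiv:2608.19074.

Leshno, M., V.Ya. Lin, A. Pinkus and S. Schocken (1993): Multilayer feedforward networks with a nonpolynomial activation function can approximate any function, Neural Networks, **6** pp. 861–867.

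Specker, E. (1949): Nicht konstruktiv beweisbare Sätze der Analysis, Journal of Symbolic Logic, **14** pp. 145–158.

Todd, M.J. (1976): On triangulations for computing fixed points, Mathematical Programming, **10** pp. 322–346.

Todd, M.J. (1979): Piecewise linear paths to minimize convex functions may not be monotonic, Mathematical Programming, **17**, doi:10.1007/BF01588230.

Todd, M.J. (1982): On the computational complexity of piecewise-linear homotopy algorithms, Mathematical Programming, **24** pp. 216–224.
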